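# A trichotomy theorem for the operator minimum cost homomorphism problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cost homomorphism problem $MinHom(\Gamma)$ asks for a cheapest assignment satisfying constraints from a language $\Gamma$. Takhanov solved its tractable cases by showing that path-consistent instances have perfect microstructure graphs. The algorithm for perfect graphs rests on the Lovász number, and we ask what this number measures when the microstructure is imperfect. We compare it with the least expected cost of a solution by quantum measurements, and classify all finite languages containing the unary predicates. There are exactly three cases. In the first, the classical optimum, the operator optimum and the Lovász bound coincide. In the second, the classical optimum is NP-hard to compute, but the operator optimum still equals the Lovász bound. In the third, the operator optimum is uncomputable. The case is determined by explicit combinatorial conditions on $\Gamma$.

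## 1. Introduction

An instance of the constraint satisfaction problem consists of variables over a finite domain $A$ and constraints on them, drawn from a set of predicates $\Gamma$ called a constraint language. The problem $MinHom(\Gamma)$ adds a weight for each variable and value, and asks for a satisfying assignment of least weight.

Constraints can also be satisfied by quantum measurements, where only measurements occurring in a common constraint have to commute [3, 5, 8]. We study the cost of such solutions.

**Definition 1.1.** The *operator minimum cost homomorphism problem* over $\Gamma$ is the following task.

**Instance:** Variables $x_1,\dots,x_n$, constraints with predicates from $\Gamma$, and weights $w_{ia}\in\mathbb N$ for $1\le i\le n$, $a\in A$.

**Solution:** A unit vector $\psi$ in a finite-dimensional Hilbert space, and orthogonal projections $E_{ia}$ with $\sum_aE_{ia}=1$ for every $i$. For each constraint $\rho(x_{i_1},\dots,x_{i_r})$, the projections of its variables commute, and $E_{i_1a_1}\cdots E_{i_ra_r}=0$ whenever $(a_1,\dots,a_r)\notin\rho$.

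**Measure:** $\sum_{i,a}w_{ia}\|E_{ia}\psi\|^2$.

Let $q(I)$ be the infimum of the measure for an instance $I$. Solutions of dimension one are classical assignments, and $opt(I)$ denotes their least measure. An infimum over no solutions is $\infty$.

**Remark 1.2.** Adding a constant to all weights of one variable only shifts the measure, so we freely use negative weights and constant terms. Throughout, $\Gamma$ is finite and contains all unary predicates. We also put equality in $\Gamma$, since equality constraints can be removed by identifying variables.

Takhanov [23] proved that $MinHom(\Gamma)$ is polynomial-time solvable or NP-hard. His algorithm enforces path consistency and then applies the method of Grötschel, Lovász and Schrijver [14] to the microstructure graph, which he shows to be perfect. For an NP-hard language the graph can be imperfect, but the Lovász number underlying that method still gives a lower bound $\ell(I)$. For which languages is this bound attained by operator solutions, and can $q$ be computed in some other way when it is not?

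We prove that either $q=\ell$ on all instances, or $q$ is uncomputable. The first alternative includes all classically tractable languages and also many NP-hard ones.

Section 2 defines $\ell$, and Section 3 states the main theorem. Sections 4 and 5 give the hardness results. Section 6 shows how to complete orthogonal families to measurements, and Section 7 finishes the proof. Section 8 contains examples, and Section 9 discusses earlier work and open problems.

## 2. Consistency and the Lovász number

For binary predicates, $\rho^t$ is the transpose, $\rho(B)$ is the image of a set $B$, and $\Pr_1\rho$ is the first projection. Also, $\rho\circ\sigma=\{(a,c)\mid\exists b:\rho(a,b)\wedge\sigma(b,c)\}$. A *restriction* of $\rho$ is a predicate $\rho\cap(B\times C)$.

**Definition 2.1.** A binary predicate is *direct* if it is a restriction of the projection of a predicate of $\Gamma$ onto an ordered pair of distinct coordinates. It is *derived* if it is obtained from direct predicates and $A^2$ by compositions and intersections. The language is *2-decomposable* if each of its predicates of arity at least three is the conjunction of its binary projections.

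Both classes of predicates are closed under transposition and restriction.

Given an operator solution, put $s_{ij}=\{(a,b)\mid E_{ia}E_{jb}\ne0\}$. If $x_i,x_j$ occur in a constraint, then $s_{ij}$ lies in the corresponding projection. The identity $E_{ia}E_{kc}=\sum_bE_{ia}E_{jb}E_{kc}$ gives
$$s_{ik}\subseteq s_{ij}\circ s_{jk}.\tag{1}$$

**Lemma 2.2.** For every derived predicate $\rho$ there is an instance whose classical solutions project onto $\rho$ at $(x_1,x_2)$, and whose operator solutions satisfy $s_{12}\subseteq\rho$. If $\rho$ is direct, the instance also forces the projections of $x_1$ and $x_2$ to commute.

*Proof.* A direct predicate needs one constraint together with unary constraints, and $A^2$ needs none. For an intersection, join two instances in parallel. For a composition, join them in series and use (1). ∎

**Definition 2.3.** A *network* consists of nonempty sets $D_i\subseteq A$ and derived predicates $\rho_{ij}=\rho_{ji}^t\subseteq D_i\times D_j$. We require that $\rho_{ii}$ be equality on $D_i$ and that $\rho_{ik}\subseteq\rho_{ij}\circ\rho_{jk}$ for all $i,j,k$. Some pairs $\{i,j\}$ are *marked*, and for these $\rho_{ij}$ must be contained in a direct predicate.

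The *conflict graph* $G$ has vertices $(i,a)$ with $a\in D_i$. Vertices $(i,a)$ and $(j,b)$ are adjacent when $(a,b)\notin\rho_{ij}$.

Thus $G$ is the complement of the microstructure graph. We regard a vertex as nonadjacent to itself. Let $L_k(z)$ be the set of $c\in D_k$ such that $(k,c)$ is nonadjacent to $z$. The consistency condition becomes
$$L_k(z)\cap L_k(z')\ne\emptyset\quad\text{for all }k\text{ and all nonadjacent }z,z'.\tag{2}$$

An *orthogonal family* on a graph assigns projections $P_z$ to the vertices so that $P_zP_{z'}=0$ on every edge. On a conflict graph it is *complete* if $\sum_aP_{(i,a)}=1$ for all $i$. A *solution of the network* is a complete family in which the projections of marked pairs commute.

For nonnegative real weights $c_z$, the weighted Lovász number is
$$\vartheta(G,c)=\max\sum_zc_z\|P_z\psi\|^2,$$
where the maximum is over orthogonal families and unit vectors. Replacing $P_z$ by the projection onto $P_z\psi$ recovers the usual definition by vectors. This number can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For a perfect graph it equals the largest weight of an independent set [14, Chapter 9].

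Given an instance $I$, start with $\rho_{ij}=A^2$ for $i\ne j$, and let $\rho_{ii}$ be equality on the values allowed by the unary constraints. Intersect these predicates with the corresponding binary projections of all constraints. Then repeat
$$\rho_{ik}:=\rho_{ik}\cap(\rho_{ij}\circ\rho_{jk})$$
over all triples, with repetitions allowed, until nothing changes. Mark the pairs of variables that share a constraint.

If a predicate has become empty, set $\ell(I)=\infty$. Otherwise we have a network, and we set
$$\ell(I)=nW-\vartheta(G,W-w),\qquad W=\max_{i,a}w_{ia}.$$

**Lemma 2.4.** We have $\ell(I)\le q(I)\le opt(I)$. If $\Gamma$ is 2-decomposable, every solution of the network of $I$ gives an operator solution of $I$.

*Proof.* By (1), the inclusions $s_{ij}\subseteq\rho_{ij}$ survive every iteration. An operator solution is therefore a complete orthogonal family, and its measure is $nW-\sum(W-w_{ia})\|E_{ia}\psi\|^2\ge\ell(I)$.

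Conversely, take a solution of the network and put $E_{ia}=0$ for $a\notin D_i$. The projections in a constraint commute. Under 2-decomposability, the product for a forbidden tuple contains a zero factor or two orthogonal factors. ∎

## 3. Structure of tame constraint languages

A *type* is an ordered pair of distinct elements of $A$. The *reverse* of $p=(a,b)$ is $\bar p=(b,a)$.

**Definition 3.1.** Types $(a,b)$ and $(c,d)$ are *linked* if some derived predicate contains $(a,c)$, $(b,d)$, and at most one of $(a,d)$, $(b,c)$. The link is *soft* if the predicate contains exactly one of the last two pairs.

Links form an undirected graph on the types, with loops allowed. A component of this graph is *frustrated* if it contains a soft link and also contains some type together with its reverse.

Reversing both types preserves a link, so a frustrated component is closed under reversal.

**Definition 3.2.** A *step* from $D\subseteq A$ to $D'\subseteq A$ is a direct predicate $\pi\subseteq D\times D'$ with $\Pr_1\pi=D$. *Lists* are defined by two rules:

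- a subset of $D$ with at most one element is a list on $D$;
- if $\pi$ is a step from $D$ to $D'$ and $L'$ is a list on $D'$, then $\pi^t(L')$ is a list on $D$.

The *depth* of a list on $D$ is the least number of steps producing it. A set $D=\{d_0,\dots,d_{k-1}\}$ of size $k\ge3$ is a *cycle* if each *edge* $\{d_i,d_{i+1}\}$, with indices modulo $k$, is a list on $D$.

If $L$ is a list on $D$ and $B\subseteq D$, then $L\cap B$ is a list on $B$ of no greater depth. This follows by restricting the step that starts at $D$.

**Definition 3.3.** The language $\Gamma$ is *wild* if at least one of the following holds, and *tame* otherwise.

- **(W1)** $\Gamma$ is not 2-decomposable.
- **(W2)** A direct predicate contains $\{a,b\}\times\{c,d\}$, where $(a,b)$ and $(c,d)$ lie in the same frustrated component.
- **(W3)** There is a cycle.

These conditions concern finitely many subsets of $A$ and $A^2$, and are decidable. Our main result is the following.

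**Theorem 3.4.** Let $\Gamma$ be a finite constraint language containing all unary predicates.

1. If $\Gamma$ is tame and has no frustrated component, then $opt(I)=q(I)=\ell(I)$ for every instance.
2. If $\Gamma$ is tame and has a frustrated component, then $q(I)=\ell(I)$ for every instance.
3. If $\Gamma$ is wild, then no algorithm approximates $q(I)$ within a fixed additive error, even on classically satisfiable instances.

In cases 2 and 3, $MinHom(\Gamma)$ is NP-hard and some instance has $q(I)<opt(I)$.

In particular, for a tame language $q(I)$ can be computed within $\varepsilon$ in time polynomial in $|I|$ and $\log(1/\varepsilon)$. Assuming $P\ne NP$, case 1 is exactly the tractable class of [23].

We prove the hardness statements first and the equalities afterwards.

## 4. Undecidable case

A *bit of type* $(a,b)$ is a variable constrained to $\{a,b\}$, where $a$ is read as 0 and $b$ as 1. For a bit $x$, the capital letter $X$ denotes the projection of the value 1.

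**Definition 4.1.** A *gadget* is an instance with integer weights, an integer constant term, and two terminal bits $x,y$. Write $\langle C\rangle$ for its measure. It is *total* if all four values of $(x,y)$ extend to classical solutions.

- In a *copy gadget*, the values $00,11$ extend at cost 0, and every operator solution satisfies $\|(X-Y)\psi\|^2\le\langle C\rangle$.
- In an *exclusion gadget*, the values $00,01,10$ extend at cost 0, and every operator solution satisfies $|\langle X\psi,Y\psi\rangle|^2\le\langle C\rangle$.
- A *commutation gadget* is total, has measure identically zero, and forces $XY=YX$.

A nonempty set of types is *rich* if any two of its types, equal or not, are the terminal types of a total copy gadget and of a total exclusion gadget.

Commuting projections $X,Y$ always extend through a total gadget. On each of their four joint eigenspaces we use a classical extension, of cost 0 where the definition provides one.

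**Theorem 4.2.** If there is a rich set, then $MinHom(\Gamma)$ is NP-hard and some instance has $q<opt$. If two types of that set, possibly equal, also have a commutation gadget, then conclusion 3 of Theorem 3.4 holds.

The proof uses two-player one-round games. Regard the question sets of the two players as disjoint, and let $U$ be the set of all pairs (question, answer). Two elements of $U$ are *incompatible* if they are different answers to one question, or if they form a losing reply to two questions asked together with positive probability.

The next statement is $\mathrm{MIP}^*=\mathrm{RE}$, including the fact that its perfect strategies are projective and consistent [19, Sections 1.2, 5.1 and 12].

**Theorem 4.3.** From a Turing machine one can compute a game with the following properties. If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$. If it halts, there are projections $A_u$, $u\in U$, on a finite-dimensional space $\mathcal H$, summing to 1 for each question, and a unit vector $\psi\in\mathcal H\otimes\mathcal H$, such that
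$$(A_u\otimes1)\psi=(1\otimes A_u)\psi\ \text{ for all }u,\qquad(A_u\otimes A_v)\psi=0\ \text{ for incompatible }u,v.$$

*Proof of Theorem 4.2.* Given a graph $H$, take a bit $x_u$ for each vertex and a total exclusion gadget for each edge. The cost is the sum of the gadget costs minus $\sum_ux_u$. Classically, an edge with both ends equal to 1 costs at least 1. Hence $opt=-\alpha(H)$, where $\alpha$ is the independence number, and NP-hardness follows. Every orthogonal family on $H$ extends through the gadgets at cost 0. The pentagon has Lovász number $\sqrt5$, so for it $q\le-\sqrt5<-2=opt$.

Now let types $p,p'$ have a commutation gadget, and take a game from Theorem 4.3. For each $u\in U$ introduce bits $x_u$ of type $p$ and $y_u$ of type $p'$. Attach the following total gadgets:

- a commutation gadget to every pair $(x_u,y_v)$;
- a copy gadget to every pair $(x_u,y_u)$;
- an exclusion gadget to every pair $(x_u,y_v)$ with $u,v$ incompatible.

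This instance is classically satisfiable. Let $\langle C\rangle\ge0$ be the sum of the measures of its gadgets. Put $m=|U|$, $\delta=1/(100m^2)$ and $N=(m+1)\delta^{-4}$. Define the measure to be
$$N\langle C\rangle+\sum_s\eta_s,\qquad\eta_s=1-\sum_a\|X_{(s,a)}\psi\|^2,$$
where $s$ ranges over the questions of both players.

If the machine halts, take $X_u=A_u\otimes1$ and $Y_u=1\otimes A_u$ and extend through the gadgets. This gives $q\le0$.

Conversely, suppose a solution has measure at most $1/4$. Then $\sum_s\eta_s\le1/4$ and $\langle C\rangle\le\delta^4$. Every $X_u$ commutes with every $Y_v$, and
$$\|(X_u-Y_u)\psi\|\le\delta,\qquad\|X_uY_v\psi\|\le\delta\ \text{ for incompatible }u,v.\tag{3}$$

On a question with answers $u_1,\dots,u_r$, the first player measures $X_{u_1},X_{u_2},\dots$ in turn and reports the first success. The operator for the outcome $u_k$ is
$$R_{u_k}=X_{u_k}(1-X_{u_{k-1}})\cdots(1-X_{u_1}).$$
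The second player uses operators $R'_v$ built in the same way from the $Y_v$. A player with no success answers arbitrarily.

In $R_{u_k}\psi$, replace the rightmost factor $1-X_{u_j}$ by $1-Y_{u_j}$ and commute it to the left of $X_{u_k}$, for $j=1,\dots,k-1$. Then remove these factors, starting with the one next to $X_{u_k}$. By (3), each replacement or removal changes the vector by at most $\delta$. The same argument applies to the second player, so
$$\|(R_u-X_u)\psi\|\le2m\delta,\qquad\|(R'_v-Y_v)\psi\|\le2m\delta.$$

For either player, the probability of the outcome $u$ is thus within $6m\delta$ of $\|X_u\psi\|^2$. The probabilities of no success, summed over all questions, are at most $1/4+6m^2\delta$. For incompatible $u,v$ we have $\|R_uR'_v\psi\|\le5m\delta$. The players therefore lose with probability at most
$$\tfrac14+6m^2\delta+25m^4\delta^2<\tfrac12.$$

Commuting measurements in finite dimension can be realized on a finite-dimensional tensor product with the same outcome probabilities [22]. Hence the machine halts.

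So $q\le0$ if the machine halts, and $q\ge1/4$ otherwise. Scaling the weights makes this gap as large as desired. ∎

It remains to construct the gadgets.

**Lemma 4.4.** Suppose a set $K$ of types is connected by copy gadgets, one of which allows unequal terminal values. Suppose also that some two types in $K$ have an exclusion gadget. Then $K$ is rich.

*Proof.* Join two given types by a walk that passes through the special copy gadget in both directions. Connect its $m$ gadgets in series and multiply their costs by $m$. The triangle and Cauchy–Schwarz inequalities show that the result is a copy gadget. It is total, because the value can be changed in either direction at one of the special passages.

Next, connect a total copy gadget, the exclusion gadget and another total copy gadget in series, and triple the costs. If $z,z'$ are the inner terminals, then
$$|\langle X\psi,Y\psi\rangle|\le\|(X-Z)\psi\|+|\langle Z\psi,Z'\psi\rangle|+\|(Z'-Y)\psi\|.$$
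This gives a total exclusion gadget. ∎

**Lemma 4.5.** Every frustrated component is rich.

*Proof.* By Lemma 2.2, a link gives a gadget that allows $00,11$ and forces $X\le Y$ or $Y\le X$. Then $(X-Y)^2$ equals $Y-X$ or $X-Y$ respectively, and this cost makes it a copy gadget. A soft link allows unequal values.

If a soft link forces $X\le Y$, read $y$ as a bit of the reverse type, which lies in the same component. The terminal projections are now orthogonal, so with zero weights we have an exclusion gadget. Apply Lemma 4.4. ∎

**Lemma 4.6.** If (W1) holds, there is a rich set in which two types have a commutation gadget.

*Proof.* Take $\rho\in\Gamma$ and a tuple outside $\rho$ all of whose binary subtuples extend to tuples of $\rho$. Choose a minimal set of coordinates on which it does not extend. This set has at least three elements, and the subtuple can be made extendable by changing any one of its coordinates suitably.

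Fix all but three coordinates of this set. Restrict each of those three to its original value, read as 0, and its changed value, read as 1. Put fresh variables in the remaining coordinates. We obtain a constraint $T(x,y,z)$ on commuting bits of types $p_1,p_2,p_3$, with
$$100,\ 010,\ 001\in T,\qquad000\notin T.$$

On $T$, and hence for operator solutions as well,
$$x+y+z-1\ge xy,\qquad x+y+2z-1\ge(x+y-1)^2.$$
The first cost gives an exclusion gadget. The second gives a copy gadget between $p_1$ and $\bar p_2$ that allows unequal values. By symmetry, $p_i$ and $\bar p_j$ have a copy gadget whenever $i\ne j$. These gadgets connect all the $p_i$ and $\bar p_i$, so Lemma 4.4 gives a rich set.

If a tuple of $T$ has two ones, the corresponding two coordinates form a commutation gadget. Otherwise $T$ is the one-in-three predicate, and we use
$$T(u,y,v)\wedge T(x,*,v)\wedge T(x,0,z)\wedge T(u,*,z),$$
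where each star is a fresh bit. These constraints force $U+Y+V=1$, $XV=0$ and $U\le X$. Thus $X$ commutes with $Y$. The gadget is total: take $z=1-x$, with $u=v=0$ when $y=1$, and $(u,v)=(x,1-x)$ when $y=0$. ∎

## 5. Cycles of lists

This section treats condition (W3).

**Theorem 5.1.** If there is a cycle, then two types in some frustrated component have a commutation gadget.

A *section* of $D$ is a set $\rho^t(e)$, where $\rho$ is derived and $\Pr_1\rho=D$. Composing steps shows that every nonempty list is a section. In a network, $L_i(z)$ is a section of $D_i$.

**Lemma 5.2.** Let $a,b,c\in D$ be distinct, and let a section of $D$ contain $a,b$ but not $c$. Then $(a,c)$ and $(b,c)$ lie in one component. If another section contains $b,c$ but not $a$, that component has a soft link.

*Proof.* Restricting the predicate of the first section gives a derived $\alpha\subseteq\{a,b,c\}\times\{e,e'\}$ with $\alpha^t(e)=\{a,b\}$ and $c\in\alpha^t(e')$. Both $(a,c)$ and $(b,c)$ are linked to $(e,e')$. One of these links is soft unless $\alpha^t(e')=\{c\}$.

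Likewise, the second section gives either a soft link in this component or a derived $\beta$ with $\beta^t(f)=\{b,c\}$ and $\beta^t(f')=\{a\}$. In the remaining case, $\alpha^t\circ\beta=\{(e,f'),(e,f),(e',f)\}$ gives a soft link at $(e,e')$. ∎

By this lemma, moving one entry of a type along an edge of a cycle, avoiding the other entry, preserves its component. Consequently, all types on a cycle lie in one frustrated component.

For the next three lemmas, assume that no frustrated component has a commutation gadget. In particular, (W2) fails by Lemma 2.2.

A *cut* of $D$ is a derived predicate $\alpha\subseteq D\times\{e,e'\}$ with $e\ne e'$ and $\Pr_1\alpha=D$. We denote it by its two *sides*, as $\alpha^t(e)\,|\,\alpha^t(e')$. An element on both sides is *ambiguous*. Two cuts *cross* if each side of one meets each side of the other, each cut has at most one ambiguous element, and no element is ambiguous for both.

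**Lemma 5.3.** No cycle has two crossing cuts.

*Proof.* Using Lemma 2.2, attach bits $x,y$ through the two cuts to a variable with domain $D$. This gadget is total. Each terminal type is linked to a type on $D$, so both lie in its frustrated component.

If $d$ is unambiguous for the first cut, then $E_dX$ is $0$ or $E_d$. Since at most one element is ambiguous and $\sum_dE_d=1$, the projection $X$ commutes with every $E_d$. So does $Y$. On the range of each $E_d$, at least one of $X,Y$ is a scalar. Thus $XY=YX$, contrary to the assumption. ∎

**Lemma 5.4.** Let $L$ be an edge of a cycle $D$. There are a step $\pi$ from $D$ to some $D'$ and a list $L'$ on $D'$ of smaller depth, with $L=\pi^t(L')$, such that the sets $N(e)=\pi^t(e)$ have the following properties.

1. Either $L'=\{e\}$ and $N(e)=L$, or $L'=\{e_1,e_2\}$ and $N(e_1),N(e_2)$ are the two singletons in $L$.
2. For $e\in D'\setminus L'$, some element of $N(e)$ lies in no other $N(e')$.
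3. $|N(e)\cap N(e')|\le1$ for $e\ne e'$.
4. Taking images under $\pi$ sends lists on $D$ to lists on $D'$, and cuts of $D$ to cuts of $D'$.

*Proof.* Choose $\pi,D',L'$ with $|D'|$ least. Properties 1 and 2 hold because otherwise an element of $D'$ could be deleted. The sets $N(e)$ are therefore nonempty and distinct. In particular, $\pi^t$ is a step, which gives property 4.

For $e\ne e'$, after exchanging them if necessary, choose $d\in N(e)\setminus N(e')$ and $d'\in N(e')$. Then $(e,e')$ is linked to $(d,d')$, so it lies in the frustrated component of $D$. A failure of property 3 would give (W2). ∎

**Lemma 5.5.** There is no cycle of length three.

*Proof.* For a cycle $D=\{1,2,3\}$, apply Lemma 5.4 to $L=\{1,2\}$. There is exactly one element $3'$ outside $L'$, and $3\in N(3')$. There are two possibilities.

- **(A)** $|L'|=1$. Then $\pi$ is one of the cuts $12|3$, $12|13$, $12|23$.
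- **(B)** $L'=\{1',2'\}$ with $N(i')=\{i\}$ for $i=1,2$. Then $\pi(\{i,3\})=\{i',3'\}$. Thus $D'$ is a cycle whose edge $\{1',2'\}$ has smaller depth than $L$.

Call a cut of the form $ik|jk$ *overlapping*, and one of the form $i|jk$ *splitting*.

First, no 3-cycle has an overlapping cut. Otherwise choose one with the cut $13|23$ and with the depth of $\{1,2\}$ least. Case (A) gives a crossing cut. Case (B) gives the cut $1'3'|2'3'$ and contradicts the choice.

Second, no 3-cycle has two different splitting cuts. Cuts $1|23$ and $2|13$, each composed with its transpose, give derived equivalence relations $\sigma_1,\sigma_2$. We have
$$(\sigma_1\circ\sigma_2)\cap(\sigma_2\circ\sigma_1)=D^2\setminus\{(1,2),(2,1)\}.$$
The restriction of this predicate to $D\times\{1,2\}$ is an overlapping cut.

Finally, suppose 3-cycles exist. An edge of least depth among all of them falls under (A), so some 3-cycle has a splitting cut. Choose one with the cut $1|23$ and with the depth of $\{1,2\}$ least. The preceding two paragraphs exclude (A). In case (B), the image of the cut is $1'|2'3'$ or $1'3'|2'3'$. The former contradicts the choice, and the latter is overlapping. ∎

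*Proof of Theorem 5.1.* Suppose the conclusion fails, and let $k$ be the least length of a cycle. By Lemma 5.5, $k\ge4$.

On a $k$-cycle $D$, every list is $D$, an edge, or a set of size at most one. Indeed, any other list contains both ends of a proper arc and omits its nonempty interior, and that arc would be a shorter cycle.

Apply Lemma 5.4 to an edge $L$. No $N(e)$ equals $D$. Otherwise properties 1–3 give $D'=\{e,e_1,e_2\}$, and $L'$ together with the images of the two singletons in $L$ makes $D'$ a 3-cycle. So every $N(e)$ is a singleton or an edge. If all are singletons, then $\pi$ is a bijection onto a $k$-cycle.

Suppose instead that some $N(e)$ is an edge $\{d_s,d_{s+1}\}$. Taking images under $\sigma=\pi\circ\pi^t$ sends lists to lists. Each $\sigma(d_i)$ lies in $\{d_{i-1},d_i,d_{i+1}\}$, so it has at most two elements. Hence the edges among the sets $N(e)$ are disjoint. The list $\sigma(\{d_{s+1},d_{s+2}\})$ has three or four elements, so it is $D$. Thus $k=4$, and $\pi$ restricts to a cut whose sides are opposite edges.

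For an edge of least depth among all $k$-cycles, $\pi$ cannot be a bijection. We can therefore choose a 4-cycle with a cut $d_0d_1|d_2d_3$. Choose it with the depth of $L=\{d_1,d_2\}$ least.

The step for this $L$ is again not a bijection, and by Lemma 5.3 it does not give the cut $d_1d_2|d_3d_0$. Properties 1 and 2 now force $D'=\{e_0,e_1,e_2,e_3\}$ and $L'=\{e_1,e_2\}$, with
$$N(e_0)=\{d_0,d_1\},\quad N(e_1)=\{d_1\},\quad N(e_2)=\{d_2\},\quad N(e_3)=\{d_2,d_3\}.$$
The images of the other three edges are $\{e_0,e_1\}$, $\{e_2,e_3\}$ and $\{e_3,e_0\}$. So $D'$ is a 4-cycle with the cut $e_0e_1|e_2e_3$, and $L'$ has smaller depth than $L$. This is a contradiction. ∎

*Proof of the hardness statements in Theorem 3.4.* In case 2, apply Lemma 4.5 and Theorem 4.2. In case 3, we need a rich set with a commutation gadget. It is supplied by Lemma 4.6 under (W1), by Lemmas 2.2 and 4.5 under (W2), and by Lemma 4.5 and Theorem 5.1 under (W3). ∎

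## 6. Completion of orthogonal families

In this section we assume only that there is no cycle.

**Theorem 6.1.** For every orthogonal family $(P_z)$ on the conflict graph of a network, there is a complete orthogonal family $(P'_z)$ on the same space with $P'_z\ge P_z$ for all $z$.

We need two lemmas. Call a subset of $D$ *convex* if it is $D$ or an intersection of lists on $D$. Intersecting a convex set with $B\subseteq D$ gives a convex subset of $B$.

Convex sets have the *Helly property*: a pairwise intersecting family has a common element. To see this, take a minimal counterexample $C_1,\dots,C_r$, so that $r\ge3$, and choose $d_s\in\bigcap_{j\ne s}C_j$. For $s=1,2,3$, some list containing $C_s$ omits $d_s$. These lists make $\{d_1,d_2,d_3\}$ a cycle.

**Lemma 6.2.** Every section is convex.

*Proof.* We prove a stronger statement. If $\rho$ is derived, $D\subseteq\rho^t(D')$, and $C$ is convex in $D'$, then $D\cap\rho^t(C)$ is convex in $D$.

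Use induction on the length of the expression for $\rho$, noting that $\rho^t$ has an expression of the same length. After shrinking $D'$ and $C$, we may assume $D'\subseteq\rho(D)$. The cases $C=\emptyset$, $C=D'$ and $\rho=A^2$ are immediate.

Suppose $\rho$ is direct, and restrict it to $D\times D'$. Both $\rho$ and $\rho^t$ are steps, so each $\rho(d)$ is a list. If $C=\bigcap_sL_s$ for lists $L_s$, the Helly property gives $\rho^t(C)=\bigcap_s\rho^t(L_s)$, which is convex.

If $\rho=\sigma\circ\tau$, apply the induction hypothesis twice, with middle set $\tau^t(D')$.

If $\rho=\sigma\cap\tau$, then for $d\in D$ the sets $D'\cap\sigma(d)$ and $D'\cap\tau(d)$ intersect. They are convex by the hypothesis for $\sigma^t$ and $\tau^t$. The Helly property gives
$$D\cap\rho^t(C)=D\cap\sigma^t(C)\cap\tau^t(C),$$
and this set is convex by the hypothesis for $\sigma$ and $\tau$. ∎

We use the nest point theorem [2, 4]. It concerns a family of subsets of a finite nonempty set whose traces on no subset $\{d_0,\dots,d_{k-1}\}$, $k\ge3$, include all the cyclically consecutive pairs. It states that, for some element $a$, the members containing $a$ form a chain under inclusion.

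The theorem applies to the lists on $D$. The convex sets containing $a$ then also form a chain.

**Lemma 6.3.** Let $C_z$ be nonempty convex subsets of $D$ and $S_z$ subspaces of $\mathcal H$, indexed by a finite set. Suppose that $S_z\perp S_{z'}$ whenever $C_z\cap C_{z'}=\emptyset$. Then there is an orthogonal decomposition $\mathcal H=\bigoplus_{d\in D}T_d$ with $S_z\subseteq\bigoplus_{d\in C_z}T_d$ for all $z$.

*Proof.* Use induction on $|D|$, the case $|D|=1$ being clear. Take $a$ from the nest point theorem. Let $T_a$ be the span of the spaces $S_z$ with $C_z=\{a\}$, and let $Q$ project onto $T_a^\perp$. For the remaining indices, consider the sets $C_z\setminus\{a\}$ and the spaces $QS_z$.

Suppose two of these sets are disjoint. Their originals cannot both contain $a$, since they would be nested and neither is $\{a\}$. Say $a\notin C_z$. Then $C_z\cap C_{z'}=\emptyset$ and $S_z\perp T_a$. Hence $QS_z=S_z$ is orthogonal to $QS_{z'}$.

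The induction hypothesis now decomposes $T_a^\perp$. The required inclusions follow because $S_z\subseteq T_a+QS_z$, and $S_z=QS_z$ when $a\notin C_z$. ∎

*Proof of Theorem 6.1.* Fix a variable $i$. Put $C_z=L_i(z)$ and let $S_z$ be the range of $P_z$. By (2) and Lemma 6.2, the hypotheses of Lemma 6.3 hold.

Replace $P_{(i,a)}$ by the projection onto $T_a$. This enlarges it, because $L_i((i,a))=\{a\}$. If $z$ is adjacent to $(i,a)$, then $a\notin C_z$ and so $S_z\perp T_a$. The family therefore remains orthogonal. Repeat for each variable. ∎

In dimension one, the theorem says that every independent set of the conflict graph extends to a classical solution. In particular, every network has a classical solution.

## 7. Final step in the proof of the tame case

Theorem 6.1 does not make marked pairs commute. To obtain commutation we decompose the conflict graph.

A *module* of a graph is a vertex set $M$ such that every vertex outside $M$ is adjacent to all of $M$ or to none of it. An *arc* is an edge with an orientation. Two arcs *force* each other if they have the same tail and nonadjacent heads, or the same head and nonadjacent tails. The classes of the generated equivalence relation are *implication classes*. The union of an implication class and its reverse is a *colour class*.

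We use the following results of Gallai [12]; see also [13, Chapter 5].

- The vertices spanned by a colour class form a module, and different colour classes span different sets.
- A graph is a comparability graph if and only if no implication class contains an arc together with its reverse.

We also use the standard facts that comparability graphs are perfect, and that a graph without an induced four-vertex path is a comparability graph.

**Lemma 7.1.** Suppose the conflict graph $G$ of a network is not a comparability graph, and no proper module contains an edge. Then all types on all the sets $D_i$ lie in one frustrated component.

*Proof.* Every colour class spans $G$, so there is only one. Since $G$ is not a comparability graph, all arcs lie in one implication class.

Consider an arc from $z=(i,a)$ to $z'=(j,b)$. For any $a'\in L_i(z')$ and $b'\in L_j(z)$, the predicate $\rho_{ij}$ links $(a,a')$ to $(b',b)$. All these types thus lie in one component, which we assign to the arc. By (2), arcs that force each other receive the same component. Hence all arcs receive one component $K$. Taking $i=j$ shows that $K$ contains every type on every $D_i$, in both orders.

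Suppose $K$ has no soft link. By (2) and Lemma 5.2, the sets $L_k(z)$ and $L_k(z')$ are then nested whenever $z,z'$ are nonadjacent.

Take an induced path $z_1z_2z_3z_4$, with $z_2=(i,a)$ and $z_3=(j,b)$. Since $a\in L_i(z_4)\setminus L_i(z_1)$, we have $L_i(z_1)\subseteq L_i(z_4)$. Choose
$$a'\in L_i(z_1)\cap L_i(z_3),\qquad b'\in L_j(z_2)\cap L_j(z_4).$$
The vertex $y=(i,a')$ is nonadjacent to $z_4$, and $b\in L_j(y)\setminus L_j(z_4)$. Therefore $b'\in L_j(z_4)\subseteq L_j(y)$.

Now $\rho_{ij}$ contains $(a,b')$, $(a',b)$ and $(a',b')$, but not $(a,b)$. This is a soft link in $K$, a contradiction. ∎

**Theorem 7.2.** Suppose $\Gamma$ is tame. For every network and all nonnegative real weights $c$, the value $\vartheta(G,c)$ is attained by a solution of the network. If there is no frustrated component, it is attained in dimension one.

*Proof.* We use induction on the number of vertices and distinguish three cases.

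I. *$G$ is a comparability graph.* It is perfect, so an independent set attains $\vartheta(G,c)$. Extend this set by Theorem 6.1.

II. *A proper module $M$ contains an edge.* Let $J$ be the set of variables having a vertex in $M$. The vertices of one variable form a clique. Thus a vertex outside $M$ whose variable is in $J$ is adjacent to all of $M$. It follows that (2) holds within $M$, so $M$ defines an *inner network* on $J$.

Choose a classical solution of the inner network. It is an independent set $g\subset M$ with one vertex for each variable in $J$. Deleting $M\setminus g$ from $G$ gives an *outer network*, with graph $G'$. Here (2) persists: a common nonneighbour in $M$ can be replaced by the vertex of $g$ of the same variable. Both networks inherit the marks, and both are smaller than the original.

Put $\beta=\vartheta(G[M],c)$. Define $c'$ to agree with $c$ outside $M$, to be $\beta$ on one vertex of $g$, and to be zero on the rest of $g$. Given an orthogonal family on $G$, let $P_M$ project onto the span of the ranges of the $P_z$, $z\in M$. Then
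$$\sum_{z\in M}c_z\|P_z\psi\|^2=\sum_{z\in M}c_z\|P_zP_M\psi\|^2\le\beta\|P_M\psi\|^2.$$
Assigning $P_M$ to the vertices of $g$ gives an orthogonal family on $G'$, since $M$ is a module. Hence $\vartheta(G,c)\le\vartheta(G',c')$.

By induction, take an outer solution $(E_z,\psi)$ attaining $\vartheta(G',c')$ and an inner solution $(F_z,\varphi)$ attaining $\beta$. For $z,z'\in g$, the projection $E_z$ is orthogonal to all projections of the variable of $z'$ other than $E_{z'}$. So $E_z\le E_{z'}$, and all vertices of $g$ have the same projection $P$. Define
$$\widetilde E_z=\begin{cases}E_z\otimes1,&z\notin M,\\ P\otimes F_z,&z\in M.\end{cases}$$

This family is complete and orthogonal. For a marked pair of variables, two of their vertices in $M$ have commuting projections by the inner solution, and any other two by the outer solution. On $\psi\otimes\varphi$ the value is $\vartheta(G',c')\ge\vartheta(G,c)$. If both solutions have dimension one, so does this one.

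III. *Neither of the preceding cases holds.* By Lemma 7.1, all types on the domains lie in one frustrated component. In particular, this case cannot arise in the second assertion of the theorem.

Complete an optimal orthogonal family by Theorem 6.1, and let $\{i,j\}$ be marked. Since (W2) fails, distinct $a,a'\in D_i$ have at most one common neighbour in $\rho_{ij}$. Hence at most one term of
$$\sum_{b\in D_j}P_{(i,a)}P_{(j,b)}P_{(i,a')}=P_{(i,a)}P_{(i,a')}=0$$
can be nonzero, and so all terms vanish. Each $P_{(j,b)}$ is therefore block diagonal with respect to the $P_{(i,a)}$, and commutes with them. The completed family is a solution. ∎

*Proof of the equalities in Theorem 3.4.* If $\ell(I)=\infty$, use Lemma 2.4. Otherwise apply Theorem 7.2 with $c=W-w$. By Lemma 2.4, the resulting solution is an operator solution of $I$ of measure $\ell(I)$. It is classical when there is no frustrated component. ∎

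The inequality $\ell\le q$ did not use finite dimension. For tame languages, infinite-dimensional solutions therefore give the same optimum.

## 8. Examples of constraint languages

Unary predicates and equality are understood to be included in each example.

**Boolean languages.** There are no cycles, and there are only two types. A language with a frustrated component is therefore in case 2 exactly when it is 2-decomposable and none of its binary projections is $\{0,1\}^2$. The 2-SAT clauses are in case 2. Adding the trivial predicate $\{0,1\}^2$, which imposes only commutation, moves them to case 3. The Horn clause $\bar x\vee\bar y\vee z$ is in case 3 by (W1).

**Permutations and disjunctions.** On a domain of size at least two, take the graphs of all permutations and all predicates $x=a\vee y=b$. None contains a $2\times2$ rectangle, and every list on $D$ is $D$ or has at most one element. The predicate $x=a\vee y=a$ softly links $(a,b)$ to $(b,a)$. This language is in case 2.

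**The subdivided claw.** Let $H$ be the tree with edges $cm_i$ and $m_il_i$, $i=1,2,3$. It is one of the basic NP-hard graphs in [15]. Induction on depth shows that a nonempty list on $D$ is the intersection of $D$ with a singleton, a set $\{c,l_i\}$, or a side of the bipartition. Hence there is no cycle, and a tree has no rectangle. The soft links between $(c,l_i)$ and $(m_j,m_i)$ for $j\ne i$, with their reverses, connect $(m_2,m_1)$, $(m_3,m_1)$, $(m_3,m_2)$ and $(m_1,m_2)$. Thus $H$ is in case 2.

**Languages containing $A^2$.** Every frustrated component gives (W2), so case 2 does not occur. Either operators never lower the optimum, or the operator optimum is uncomputable.

## 9. Related work and open problems

The classifications of operator constraint problems that we know of concern satisfiability. Atserias, Kolaitis and Severini [3] treated Boolean languages, and Bulatov and Živný [5] showed that languages of bounded width have no satisfiability gap. Commutation gadgets are due to Ji [18], who also constructed one for the one-in-three predicate. They were developed by Culf and Mastel [11] and by Ciardo, Joubert and Mottet [7]; see also [10]. The Boolean condition in Section 8 matches the condition in [7] for the absence of such gadgets. The boundary for costs differs from the one for satisfiability: Horn clauses have no satisfiability gap, yet their operator optimum is uncomputable.

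Cabello, Severini and Winter [6] identified the Lovász number as the quantum optimum under pairwise exclusions, and related perfect graphs to the absence of quantum advantage. Their result gives $q=\ell$ for the predicate $\bar x\vee\bar y$, and the pentagon is the standard example of a gap. When measurements must be complete, the semidefinite relaxation is in general not exact [1]. Theorem 3.4 determines the languages for which our bound is exact on every instance.

The graph of links is modelled on Takhanov's graph $T_F$ [23], on the pair graph of Hell and Rafiey [17], and on the graph with soft edges of Kolmogorov and Živný [20]. Comparability graphs were used for special cases of $MinHom$ in [16], and modular decomposition was used for tournament pairs in [9]. Encoding a game by its graph of incompatible answers is a known technique; see [21].

We close with three questions.

1. Classically, unary constraints can be replaced by large weights [23]. For operators, a large weight only makes $E_{ia}\psi$ small. What is the classification without unary constraints?

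2. For binary predicates one may drop the requirement of commutation. Theorem 6.1 shows that the optimum then equals $\ell$ whenever there is no cycle. For which other languages is it computable?

3. The tensor products in Theorem 7.2 can have exponential dimension. Which tame languages have optimal solutions of polynomial dimension?
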